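# Beyond Top-K Concentration: Semi-Random Hardness of the Dodgson Score, with Sharp Thresholds for Large Electorates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia and Zheng proved that deciding the Dodgson score is hard in neutral, samplable semi-random models in which some distribution almost always produces a fixed list of $m^{\Omega(1)}$ top alternatives, out of $m$. Here hardness means that, unless NP = ZPP, no errorless polynomial-time algorithm has failure probability at most $1/m$. We obtain the same conclusion from a much weaker assumption. It holds whenever a fixed list of six top alternatives appears with probability $3/4$. It also holds for the Mallows model with any constant dispersion $\varphi<1$, and for $\alpha$-Impartial Culture with $1-\alpha\ge m^{\eta-1}$, for any constant $\eta>0$.

For computing the score, rather than comparing it with a number fixed in advance, even less is needed. A neutral, samplable model is hard once the expected position of some alternative is $1+\eta$ places better than the middle. The constant $1$ is optimal. When the number of agents is a sufficiently large polynomial in $m$, computing the score changes from easy to hard at $1-\alpha\sim 2/m$ for $\alpha$-Impartial Culture, at $1-\varphi\sim 12/m^2$ for Mallows, and at $\varrho\sim4/m$ for Plackett–Luce with weights in $[1,1+\varrho]$.

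## 1 Introduction

A voting rule is of limited use if its outcome cannot be computed. The Dodgson rule is a standard example of this difficulty. It scores an alternative by the number of adjacent swaps needed to make it a Condorcet winner, and deciding whether this score is at most a given number, the problem DodgsonScore, is NP-complete [1]. Yet under *Impartial Culture (IC)*, where votes are independent and uniform, a greedy algorithm finds the score with high probability once there are enough agents [7, 10].

Xia and Zheng [14] studied the range between these extremes. In their semi-random setting, an adversary assigns each agent a distribution from a given family, and the votes are drawn independently. Their main theorem shows that DodgsonScore is hard under *top-$K$ concentration*: for some $K=m^{\Omega(1)}$, one of the distributions produces a fixed top-$K$ list with probability at least $1-1/K$. They also show that the problem is easy, given enough agents, when each vote is uniform with probability at least $1-1/m$.

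Most familiar noise models satisfy neither condition. Mallows noise with constant dispersion in $(0,1)$ is not top-$K$ concentrated. Neither is the model that replaces one percent of the votes by uniform rankings. This leads to our question:

*How much noise does it take to make the Dodgson score easy?*

**Our contributions.** Call the *lead* of an alternative the number of places by which its expected position is better than the middle position. The hardness results below concern neutral, samplable models and errorless algorithms, and assume NP ≠ ZPP.

First, we prove the conclusion of [14, Theorem 1], for the same problem and the same failure probability, under a strictly weaker assumption (Theorem 1). It suffices that the largest lead, multiplied by the probability that some six given alternatives appear consecutively in a given order, is $m^{\Omega(1)}$. The full assumption even covers models in which each vote is uniform with probability $1-m^{\eta-1}$.

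Second, a lead of $1+m^{\gamma-1}$, for any constant $\gamma>0$, already makes it hard to compute the score with inverse-polynomial failure probability (Theorem 2). It also makes DodgsonScore hard with failure probability $1/n$, where $n$ is the number of agents. Both statements hold for $n=m^C$, for every integer $C\ge14$.

Third, we give an algorithm for a class of models close to IC, when $n$ is at least a sufficiently large polynomial in $m$ (Theorem 3). For such electorates, and for the two tasks in Theorem 2, it gives sharp thresholds in three standard families (Corollary 1). In each family the threshold is the point where the largest lead equals one.

### 1.1 Related Works and Discussions

**Semi-random analysis.** The preference model is due to Xia [12]. Xia and Zheng used it for Kemeny and Slater rankings [13], and then for the Dodgson, Young, Kemeny, Chamberlin–Courant and Monroe rules [14]. We know of no later weakening of their assumption for Dodgson. From [13] we take the idea of averaging a distribution over relabelings to control majority margins.

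A footnote in [14] observes that their reductions tolerate algorithms with vanishing success probability. Ours does not: it uses the success probability required by their definition of the problem. We treat only the Dodgson rule.

**Complexity of the Dodgson rule.** Bartholdi, Tovey and Trick [1] expressed the score as an integer program, and the winner problem is $\Theta_2^p$-complete [6]. The linear relaxation is tractable and describes the limit of large electorates [11, 8]. Our hardness lies in the rounding of this relaxation. Our algorithm uses the same certificate of optimality as the greedy algorithms of [7, 10], but allows several swaps in one vote.

**Sources of the technique.** Viewing an integer program with a large right-hand side as a problem in a finite abelian group is Gomory's idea [4]. Encoding a covering problem by all vectors supported on its sets is an idea from the study of the covering radius of codes [5]. Encoding tuples by numerical sizes follows the reductions for partition problems in [3]. We combine these ideas so that the reduction survives the random fluctuation of every majority margin.

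## 2 Model and Preliminaries

**Basics of voting.** A profile $P$ consists of $n$ rankings, or votes, over a set $\mathcal A_m$ of $m$ alternatives. Position $1$ is the top. We write $(m)_j=m(m-1)\cdots(m-j+1)$ and $x^+=\max(x,0)$.

**The Dodgson rule.** The Dodgson score of $c$ is the least number of adjacent swaps after which $c$ beats every other alternative by a strict majority. For $x\ne c$, define the *demand*
$$D_x=|\{i:x\succ_i c\}|-\lfloor (n-1)/2\rfloor .$$
A *segment* of a vote is the set of the $j$ alternatives directly above $c$, for some $j\ge0$.

The score equals the minimum of $\sum_i|X_i|$ over all choices of one segment $X_i$ per vote such that each $x$ lies in at least $D_x$ of them [1]. Indeed, raising $c$ past $X_i$ takes $|X_i|$ swaps. Conversely, if $c$ overtakes $x$, then $c$ is swapped with $x$, and every alternative initially between them is swapped with one of the two. In particular, the score is at least $\sum_xD_x^+$.

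**Semi-random complexity analysis.** A *model* specifies a set $\Pi_m$ of distributions over rankings for every $m$. It is *neutral* if $\Pi_m$ is closed under relabeling the alternatives. A sequence of distributions, one from each $\Pi_m$, is *samplable* if one algorithm, given $m$, samples the $m$-th distribution in expected time polynomial in $m$. As in [14], our reductions need to sample the distribution that witnesses the assumption.

The adversary picks an alternative $c$ and a member of $\Pi_m$ for each agent. The votes are then drawn independently. All algorithms are *errorless*: they return the correct answer or report failure. A bound on the failure probability must hold for every choice of the adversary.

**Definition 1 (Semi-Random-DodgsonScore [14]).** In the *decision task*, the adversary also picks an integer $\tau$ before the votes are drawn. Given $(P,c,\tau)$, the algorithm must decide whether the score of $c$ is at most $\tau$. Semi-Random-DodgsonScore is this task with failure probability at most $1/m$.

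In the *computation task*, the algorithm receives $(P,c)$ and must output the score.

**Parameters of a distribution.** Let $\operatorname{mar}_\pi(x,y)=\Pr_\pi[x\succ y]-\frac12$ and
$$\operatorname{lead}_\pi(x)=\frac{m+1}2-\mathbb E_\pi[\operatorname{pos}(x)]=\sum_{y\ne x}\operatorname{mar}_\pi(x,y).$$
We use three parameters.

- $A(\pi)$ is the largest lead of an alternative.
- $B(\pi)$ is the largest probability that a given sequence of six distinct alternatives appears consecutively, in that order.
- $S(\pi)$ is the largest of the numbers $|\operatorname{mar}_\pi(x,y)|$ and $\Pr_\pi[1\le \operatorname{pos}(y)-\operatorname{pos}(x)\le5]$, over all $x\neq y$.

The definitions and averaging give
$$m^{-5}\le B\le S\le1,\qquad A/(m-1)\le S. \tag{1}$$

**Definition 2 (Three neutral families).**

- In *$\alpha$-IC* [14], a vote is uniform with probability $\alpha$. Otherwise it is a ranking chosen by the adversary.
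- In the *Mallows model* with dispersion $\varphi$ [9], the adversary chooses a central ranking. A ranking that disagrees with it on $j$ pairs has probability proportional to $\varphi^j$.
- In the *Plackett–Luce model* with spread $\varrho$, the adversary gives each alternative a weight in $[1,1+\varrho]$. The ranking is filled from the top, choosing among the remaining alternatives in proportion to their weights.

The parameters $\alpha,\varphi,\varrho$ are rational numbers that may depend on $m$ and are computable in time polynomial in $m$.

## 3 Semi-Random Hardness of DodgsonScore

**Assumption 1 (Weak concentration).** The model is neutral, and there are a constant $\gamma>0$ and a samplable sequence $\pi\in\Pi_m$ such that, for all large $m$,
$$A(\pi)B(\pi)/S(\pi)\ge m^\gamma .$$

**Example 1.** Assumption 1 holds in the following cases.

1. The model is neutral, and a samplable $\pi$ produces a fixed top-6 list with probability at least $3/4$. Then $A\ge(m-1)/4$ and $B\ge3/4$. This includes every model satisfying the top-$K$ concentration assumption of [14].
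2. The model is $\alpha$-IC with $\varepsilon=1-\alpha\ge m^{\eta-1}$, for a constant $\eta>0$. Then $A=\varepsilon(m-1)/2$, $B\ge\varepsilon$ and $S\le\varepsilon+5/m$.
3. The model is Mallows with $1-\varphi\ge m^{-1/7}$. The central top-6 list appears with probability at least $(1-\varphi)^6\ge m^{-6/7}$. The first central alternative has expected position at most $1/(1-\varphi)$, so $A\ge m/4$ for large $m$.

For constant $\alpha,\varphi\in(0,1)$, the last two models are not top-$K$ concentrated, since no alternative is ranked first with probability tending to one.

**Theorem 1 (Semi-random hardness of DodgsonScore).** Under any model satisfying Assumption 1, Semi-Random-DodgsonScore has no polynomial-time algorithm unless NP = ZPP.

By (1), the next assumption is weaker still.

**Assumption 2 (Lead above one).** The model is neutral, and there are a constant $\gamma>0$ and a samplable sequence $\pi\in\Pi_m$ with $A(\pi)\ge1+m^{\gamma-1}$ for all large $m$.

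**Theorem 2 (Hardness from a lead above one).** Suppose that the model satisfies Assumption 2 and that NP ≠ ZPP. Fix an integer $C\ge14$ and a constant $\gamma'>0$. Even when restricted to $n=m^C$, there is no polynomial-time algorithm for

- (a) the computation task with failure probability at most $m^{-\gamma'}$, or
- (b) the decision task with failure probability at most $1/n$.

### 3.1 Proof of Theorems 1 and 2

**Overview of the proof.** We reduce from the NP-complete problem Exact Cover by 3-Sets (X3C) [3]. An instance consists of a set $\Omega$ of $3t$ elements and a family $\mathcal S$ of its 3-subsets. The question is whether $t$ members of $\mathcal S$ cover $\Omega$.

The reduction of [14] arranges for a hard profile to survive the noise intact. Under our assumptions no prescribed profile need survive. Instead, we force $c$ to overtake one rival $b$ in many votes, so that choosing these votes becomes a packing problem. Its optimum depends on the residue of the demand vector in a finite group. We design the group so that an inverse-polynomial fraction of all residues encode the given instance.

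Step 1 builds the packing problem, and Step 2 relates it to the score. Step 3 produces suitable profiles from the model. Step 4 gives a ZPP algorithm for X3C.

#### Step 1. Construct items and sizes

Let $\ell$ be least with $3^\ell\ge6t$. Let $V=\bigoplus_{j\in\Omega}V_j$, where each $V_j=\mathbb F_3^\ell$. The *support* of $v\in V$ is the set of $j$ with $v_j\ne0$. By a union bound, at least half of the vectors in $V$ have support $\Omega$.

**Lemma 1.** In polynomial time one can construct

- a set $R$ of *items*, and an integer $Q\ge48t$ divisible by $3$;
- integer sizes $\sigma_x\in[5Q/24,\,Q/3]$ for $x\in R$;
- an integer $K\ge\max(|R|+3,Q)$, bounded by a polynomial in $t$;
- a surjective homomorphism $\Phi:\mathbb Z^R\to\mathbb Z_Q\times\mathbb Z_3\times V$, of the form $\Phi(u)=(\sigma\cdot u \bmod Q,\ \kappa(u),\ \operatorname{lab}(u))$.

Write $\sigma(T)=\sum_{x\in T}\sigma_x$, and call $T\subseteq R$ *tight* if $\sigma(T)=Q$. The construction has these properties.

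- (a) If $|\sigma(T)-Q|\le t$ and $\operatorname{lab}(\mathbf 1_T)\ne0$, then $\sigma(T)=Q+1$ and the support of $\operatorname{lab}(\mathbf 1_T)$ belongs to $\mathcal S$.
- (b) If the support of $v\in V$ belongs to $\mathcal S$, then some 4-set $T$ has $\sigma(T)=Q+1$ and $\Phi(\mathbf 1_T)=(1,0,v)$.
- (c) Every tight $T$ has $\Phi(\mathbf 1_T)=0$. Every $u\in\ker\Phi$ can be written as $\sum_{T\text{ tight}}k_T\mathbf 1_T$, with integers $k_T$ satisfying $\sum|k_T|\le K\|u\|_1$.

The proof is in Appendix A. From now on $K$ denotes this integer. Increasing $K$ preserves the lemma, so we assume that it exceeds a sufficiently large constant. Call $T\subseteq R$ *light* if $\sigma(T)<Q$. Light and tight sets have at most four items.

#### Step 2. Relate the score to X3C

The alternatives are $c$, a rival $b$, the items, and any number of *dummies*, including a distinguished dummy $d$. If a vote ranks $b$ above $c$, its *gap* $G$ is the set of alternatives strictly between them. Other votes have no gap. Let $N_T$ be the number of votes with gap $T$, and put
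$$\mathcal T=\{T\subseteq R:|T|\le4\}\cup\{\{d\}\},\qquad\text{so that } |\mathcal T|\le K^4 .$$

Define $\theta(T)=1$ for light $T$, and $\theta(T)=\frac12$ for tight $T$ and for $T=\{d\}$. Set $\theta=0$ for all other gaps. For $x\in R\cup\{b\}$, let $\theta_x(T)=\theta(T)\mathbf 1[x\in T\cup\{b\}]$. These functions are zero on votes without a gap.

Given a number $\Delta\ge K^4$, call a profile *balanced* if

- (B1) $D_x\le0$ for every dummy $x$;
- (B2) $N_T\ge20K^2\Delta$ for every $T\in\mathcal T$;
- (B3) $|D_x-\sum_T\theta_x(T)N_T|\le\Delta$ for every $x\in R\cup\{b\}$.

Define the *residual*
$$\rho=(D_x)_{x\in R}-\sum_{T\text{ light}}N_T\mathbf 1_T\ \in\mathbb Z^R .$$
Call the profile *aligned* if $\Phi(\rho)=(t,0,h)$ for some $h$ with support $\Omega$. Both properties can be checked in polynomial time. Finally, put
$$\Lambda(P)=2D_b+\sum_{x\in R}D_x-\sum_{T\text{ light}}N_T-\frac{\sigma\cdot\rho}{Q},\qquad \tau(P)=\Lambda(P)+\frac tQ .$$
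For an aligned profile, $\tau(P)$ is an integer.

**Lemma 2.** If $P$ is balanced and aligned, then the score of $c$ is at most $\tau(P)$ if and only if $(\Omega,\mathcal S)$ has an exact cover.

*Proof.* Let $z_x=\sigma_x/Q$ for items and $z_x=1$ for dummies. Give these alternatives the prices $w_x=1-z_x$, and let $w_b=2$. For a segment $X$, define
$$f(X)=w(X)-|X|=\mathbf 1[b\in X]-z(X\setminus\{b\}).$$
Let $f_i$ be the maximum of $f$ over the segments of vote $i$. It equals $1-z(G_i)$ if the gap $G_i$ is light, and $0$ otherwise. Substituting the definition of $\rho$ gives
$$\Lambda(P)=\sum_xw_xD_x-\sum_if_i. \tag{2}$$

Consider a feasible choice of segments, and let $\operatorname{cov}_x\ge D_x$ be the number that contain $x$. Then
$$\sum_i|X_i|=\Lambda(P)+\sum_{x\in R\cup\{b\}}w_x(\operatorname{cov}_x-D_x)+\sum_i\bigl(f_i-f(X_i)\bigr). \tag{3}$$
All terms of the last two sums are nonnegative. Call $f_i-f(X_i)$ the *loss* of vote $i$.

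*Suppose that the score is at most $\tau(P)$.* For an optimal choice, the two sums total at most $t/Q\le1/48$. Since $w_x\ge2/3$ for items, we have $\operatorname{cov}_x=D_x$ for all $x\in R$.

If $X_i$ is nonempty, its top member is $b$. Otherwise, removing that member would increase $f$ by at least $5/24$. So either $X_i=\emptyset$, or $X_i=G_i\cup\{b\}$, in which case we call vote $i$ *used*. The gap of a used vote cannot contain both an item and a dummy, because its loss would be at least $5/24$. Hence
$$\rho=\sum_{\substack{i\text{ used}\\ G_i\subseteq R\text{ not light}}}\mathbf 1_{G_i}-\sum_{\substack{i\text{ unused}\\ G_i\text{ light}}}\mathbf 1_{G_i}.$$
Each vote in these sums has loss $|\sigma(G_i)-Q|/Q$. By Lemma 1(a), at most $t$ of them have $\operatorname{lab}(\mathbf 1_{G_i})\neq0$, and each such vector has its support in $\mathcal S$. Since $\operatorname{lab}(\rho)$ has support $\Omega$, these supports cover $\Omega$.

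*Suppose that an exact cover exists.* Split $h=\operatorname{lab}(\rho)$ along the cover. Lemma 1(b) gives distinct 4-sets $T_1,\dots,T_t$, each with $\sigma(T_j)=Q+1$, such that $\Phi(\sum_j\mathbf 1_{T_j})=\Phi(\rho)$. Therefore
$$u=\rho-\sum_j\mathbf 1_{T_j}-\sum_{T\text{ tight}}\lfloor N_T/2\rfloor\mathbf 1_T$$
lies in $\ker\Phi$. By (B3), $\|u\|_1\le K\Delta+4t+2K^4\le2K\Delta$. Lemma 1(c) gives $u=\sum k_T\mathbf 1_T$ with $\sum|k_T|\le2K^2\Delta$.

Raise $c$ just above $b$ in the following votes:

- every vote with a light gap;
- one vote with gap $T_j$, for each $j$;
- $\lfloor N_T/2\rfloor+k_T$ votes with gap $T$, for each tight $T$.

This is possible by (B2), and it meets the demand of every item exactly. By (B3), the remaining demand of $b$ differs from $N_{\{d\}}/2$ by at most
$$\Delta+2K^2\Delta+K^4+t\le4K^2\Delta.$$
By (B2), we can meet it exactly with votes whose gap is $\{d\}$. The dummies need nothing, by (B1).

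The only losses are $1/Q$ for each $T_j$. By (3), the cost is $\tau(P)$. ∎

#### Step 3. Generate balanced and aligned profiles

By decreasing $\gamma$, assume that $1/\gamma$ is an integer and, for Theorem 2, that $\gamma\le\gamma'$. Let $k=1$ for Theorem 1 and $k=7$ for Theorem 2. Set
$$m=K^{100/\gamma},\qquad p=K^{50}m^{-k},\qquad \xi=p/K^3,\qquad n_0=K^8/p^2\le m^{2k}.$$
Let $A,B,S$ be the parameters of the distribution $\pi$ in the assumption, and let $\delta=1-1/A$. In both cases, the assumption and (1) imply
$$\frac{(A-1)B}{mS}\ge\frac{K^{100}}{2m^k},\qquad \delta\ge\frac{K^{100}}{2m}. \tag{4}$$

Fix an alternative attaining $A$, the *leader*, and a sequence attaining $B$, the *block*. We use three kinds of random relabeling of $\pi$.

- $U$: relabel uniformly at random. The resulting vote is uniform.
- $\pi_y$, for $y\in R\cup\{b,c\}$: name the leader $y$, and assign the other names uniformly.
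- $\nu$: choose $T\in\mathcal T$ uniformly. Name the first $|T|+2$ members of the block $b$, the members of $T$, and $c$, in this order. Assign the other names in any fixed way.

By neutrality, each of these is a mixture of members of $\Pi_m$. So is every convex combination
$$\mu=\lambda_UU+\lambda_\nu\nu+\sum_y\lambda_y\pi_y.$$
For $x\in R\cup\{b\}$, define the function of a vote
$$Y_x=\mathbf 1[x\succ c]-\tfrac12-\theta_x(G).$$

**Claim 1.** There are weights with $\lambda_U\ge2p$ such that
$$\begin{aligned}
\mathbb E_\mu Y_x&=0&&(x\in R\cup\{b\}),\\
\operatorname{mar}_\mu(x,c)&\le-2p&&(x\text{ a dummy}),\\
\Pr_\mu[G=T]&\ge2p&&(T\in\mathcal T).
\end{aligned}\tag{5}$$

*Proof.* Put $g=A/(m-1)$ and $\zeta=\delta g/(20K)$. Fix $\lambda_\nu=\zeta/S$ and $\lambda_c=2\zeta/g$. By (1), $\lambda_\nu+\lambda_c\le\delta/10$. Let the weights $(\lambda_x)_{x\in R\cup\{b\}}$ range over the simplex
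$$\mathcal D=\Bigl\{\lambda\ge0:\sum_{x\in R\cup\{b\}}\lambda_x\le1-3\delta/5\Bigr\},$$
and give the remaining weight to $U$. Then $\lambda_U\ge\delta/2\ge\zeta$.

Throughout $\mathcal D$, (4) gives
$$\Pr_\mu[G=T]\ge\frac{\zeta B}{SK^4}\ge2p\qquad(T\in\mathcal T).$$
Since $B\le S$, it follows that $\zeta\ge2p$.

Under $\pi_y$, the alternatives other than $y$ are exchangeable. Thus, with $\lambda_x=0$ for dummies,
$$\operatorname{mar}_\mu(x,c)=g(\lambda_x-\lambda_c)+\lambda_\nu\operatorname{mar}_\nu(x,c).$$
The last term has absolute value at most $\zeta$. So every dummy has margin at most $-\zeta\le-2p$.

The remaining conditions $\mathbb E_\mu Y_x=0$ say that $\lambda$ is a fixed point of the affine map
$$F_x(\lambda)=\lambda_c+\frac{\mathbb E_\mu\theta_x(G)-\lambda_\nu\operatorname{mar}_\nu(x,c)}g .$$
By Brouwer's theorem, it suffices to show that $F(\mathcal D)\subseteq\mathcal D$. Our choice of $\lambda_c$ gives $F_x\ge0$.

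To bound $\sum_xF_x$, note that under $\pi_y$ a given sequence of $j+2$ alternatives is consecutive with probability at most $1/(m-1)_{j+1}$. If the sequence contains $y$, condition on the position of $y$. If it does not, it must be consecutive in the uniform ranking obtained by deleting $y$. The same bound holds under $U$.

There are at most $K^j/j!$ sets of size $j$ in $\mathcal T$. So under $U$ and under each $\pi_y$,
$$\mathbb E\sum_x\theta_x(G)\le\sum_{j=0}^4\frac{(j+1)K^j}{(m-1)_{j+1}}\le\frac{1+3K/m}{m-1}.$$
Under $\nu$, this expectation is at most $5S$. Using (4) again, we obtain
$$\sum_xF_x\le\frac{(3K+5)\zeta}{g}+\frac{1+3K/m}{A}\le\frac\delta5+(1-\delta)+\frac\delta5=1-\frac{3\delta}5 .\qquad∎$$

The last inequality is where the lead must exceed one.

**Finding the weights.** The reduction need not know the leader, the block, or the parameters of $\pi$. It tries all $O(m^7)$ choices of leader and block. For each choice and each component of the mixture, it estimates the quantities in (5) from $n_0$ samples.

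Each sampled variable lies in an interval of length at most $2$. By Hoeffding's inequality, an estimate has error above $\xi$ with probability at most
$$2e^{-n_0\xi^2/2}=2e^{-K^2/2}.$$
There are $K^{O(1)}$ estimates, so all are accurate with probability at least $1/2$.

The reduction then solves a linear program for weights with $\lambda_U\ge2p$ that satisfy the estimated conditions (5) up to error $\xi$. If the estimates are accurate, Claim 1 shows that some choice is feasible. Moreover, any solution for any choice then satisfies the true conditions (5) up to error $2\xi$. Call a mixture with this property and with $\lambda_U\ge2p$ *calibrated*.

**Claim 2.** Let $\mu$ be calibrated, $n\ge n_0$ and $\Delta=4\xi n$. A profile $P\sim\mu^n$ is balanced and aligned with probability at least $1/(7K)$.

*Proof.* Note that $\Delta\ge K^4$. By the same Hoeffding bound, with probability at least $1-e^{-K}$ the empirical averages in $P$ satisfy (5) up to error $3\xi$. Also, $D_x$ differs from $\sum_i(\mathbf 1[x\succ_ic]-\frac12)$ by at most $1$. This gives (B1) and (B3). Condition (B2) follows from $N_T\ge pn=K^3\Delta/4$.

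For alignment, call a vote *free for the item $x$* if it was drawn from the component $U$, and $x$ and $c$ are its two highest alternatives within $R\cup\{b,c\}$. A vote is free for at most one item. The expected number of free votes for $x$ is at least $4pn/K^2\ge4K^6$. By a Chernoff bound, with probability at least $1-e^{-K}$ every item has at least $K^6$ free votes.

Condition on everything except the order of $x$ and $c$ in the votes free for $x$, for all items $x$. These orders are independent fair coins. A free vote has no gap in either order, and it affects no coordinate of $\rho$ other than $\rho_x$. Hence the coordinates of $\rho$ are independent shifted binomial variables, each with at least $K^6$ fair trials.

Modulo $Q$, every nontrivial Fourier coefficient of such a variable has absolute value at most $\cos(\pi/Q)^{K^6}\le e^{-K^4}$. So $\rho\bmod Q$ is within $K^2e^{-K^4}$ of uniform in total variation.

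Since $3$ divides $Q$, the surjection $\Phi$ factors through $\mathbb Z_Q^R$. Thus $\Phi(\rho)$ is at least as close to uniform. The aligned values make up at least a $1/(6Q)\ge1/(6K)$ fraction of the group. Subtracting the exponentially small error terms proves the claim. ∎

#### Step 4. Solve X3C

Let Alg be a polynomial-time algorithm excluded by one of the theorems. Take $n=n_0$ for Theorem 1, and $n=m^C\ge n_0$ for Theorem 2.

**Algorithm 1 (One trial for X3C).**

1. Compute $\mu$ as in Step 3. Abort if no linear program is feasible.
2. Draw $P\sim\mu^n$. Abort unless $P$ is balanced and aligned.
3. If Alg performs the computation task, run it on $(P,c)$ and compare the score with $\tau(P)$.
4. If Alg performs the decision task, draw an independent $P'\sim\mu^n$. Choose $\tau_0$ uniformly among the integers within $K^2\sqrt n+1$ of $\Lambda(P')$. Abort unless $\tau_0=\tau(P)$. Run Alg on $(P,c,\tau_0)$, answering NO directly if $\tau_0<0$.
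5. Abort if Alg fails. Otherwise return YES if the score is at most $\tau(P)$, and NO if it is not.

By Lemma 2, every returned answer is correct. A trial takes expected polynomial time. It remains to show that a trial returns an answer with inverse-polynomial probability. Condition on a calibrated $\mu$, which is obtained with probability at least $1/2$.

Given the random relabelings, $P$ is a semi-random profile from the model. So the failure bound of Alg holds for $P\sim\mu^n$. For the computation task, a trial therefore answers with probability at least $1/(7K)-K^{-100}$. This suffices for Theorem 2(a).

For the decision task, we may regard $\tau_0$ as drawn before $P$. It is independent of $P$ and its relabelings, so the failure bound still applies.

By (2), $\Lambda(P)$ is a constant plus a sum of $n$ independent terms, each lying in an interval of length $K$. Hoeffding's inequality gives
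$$\Pr\bigl[|\Lambda(P)-\Lambda(P')|>K^2\sqrt n\bigr]\le2e^{-K^2/2}.$$
There are at most $3K^2\sqrt n$ choices for $\tau_0$. By Claim 2, the probability that $P$ is balanced and aligned and that $\tau_0=\tau(P)$ is at least
$$\frac1{24K^3\sqrt n}.$$
For Theorem 1, this equals $K^{43}/(24m)\ge2/m$. For Theorem 2(b), it is at least $2/n$. Subtracting the failure probability of Alg leaves at least $1/m$ and $1/n$, respectively.

Repeating the trial until it answers puts X3C in ZPP, and hence NP = ZPP. ∎

## 4 Hardness vs. Easiness

We now show that the constant $1$ in Assumption 2 cannot be lowered.

### 4.1 Semi-Random Easiness of DodgsonScore

Call a model *locally uniform* if the following hold uniformly over $\pi\in\Pi_m$. All margins are $O(1/m)$. For each fixed $k$, every sequence of $k+1$ distinct alternatives is consecutive with probability at least $(1-o(1))m^{-k}$.

**Theorem 3 (Semi-random easiness).** Consider a locally uniform model. Suppose that there are constants $a\in\{0,1\}$ and $\eta\in(0,1)$ such that, for all large $m$, all $\pi\in\Pi_m$ and all $x\ne y$,
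$$m\operatorname{mar}_\pi(x,y)+a\operatorname{lead}_\pi(y)\le1-\eta. \tag{6}$$
Then there are a constant $C$ and a polynomial-time algorithm that computes the Dodgson score with failure probability at most $e^{-\sqrt n}$ whenever $n\ge m^C$.

*Proof.* For bounded $m$, the score can be computed in polynomial time [1], so let $m$ be large. We construct segments that cover each $x$ exactly $D_x^+$ times. If the construction succeeds, the algorithm returns $\sum_xD_x^+$, which is then the score. Otherwise it reports failure.

Put $M=m-1$. A bar denotes an average over the $M$ alternatives other than $c$. Fix a constant $L$ such that $m|\operatorname{mar}_\pi|\le L-1$ throughout the model. Choose a constant $k\ge1$ with
$$L\Bigl(\frac{2L}{1+2L}\Bigr)^k\le\frac\eta{10},$$
and let $C=4k+4$.

For distinct $x_1,\dots,x_k\ne c$, the *class* $(x_1,\dots,x_k)$ consists of the votes that have $x_j$ exactly $j$ places above $c$, for each $j$. Different classes are disjoint. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-\sqrt n}$ all class sizes and all demands are within $nm^{-k-1}$ of their expectations. We show that the construction succeeds on this event.

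Let $d_x=MD_x/n$, so that $|d_x|\le L$. The mean $\bar d$ equals minus the lead of $c$, averaged over the agents, up to $o(1)$. Averaging (6) over the agents gives $d_x\le1-\eta+a\bar d+o(1)$. Since $a\bar d\le\overline{d^+}$,
$$d_x^+\le1-\eta/2+\overline{d^+}. \tag{7}$$
Define
$$N=\Bigl\lceil\frac{(1-\eta/2)n}{M^k}\Bigr\rceil,\qquad r_x=\frac{D_x^+}{NM^{k-1}},\qquad s_x=\frac{r_x}{1+\bar r}.$$
By (7), $0\le s_x\le1$. Also $r_x\le2L$, so $\bar s\le2L/(1+2L)$. Finally, $s_x/(1-\bar s)=r_x$.

By local uniformity, every class has at least $N+\eta n/(4M^k)$ votes. Select $N$ votes from each class and keep the others in reserve. For each $x$, at least $\eta n/(5M)$ reserve votes have $x$ directly above $c$.

In the class $(x_1,\dots,x_k)$, raise $c$ by at least $j$ places in exactly $\lfloor Ns_{x_1}\cdots s_{x_j}\rfloor$ selected votes, for $j=1,\dots,k$, and never by more than $k$ places. This is possible because these numbers are at most $N$ and nonincreasing in $j$.

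If we ignored rounding and also counted sequences with repeated entries, the coverage of $x$ would be
$$\sum_{j=1}^kNs_x(M\bar s)^{j-1}M^{k-j}=D_x^+(1-\bar s^{\,k}).$$
Both corrections only decrease the coverage. Removing sequences with repetitions costs $O(n/m^2)$, and rounding costs at most $kM^{k-1}$. So $x$ is covered at most $D_x^+$ times, and the shortfall is at most
$$D_x^+\bar s^{\,k}+o(n/m)\le\frac{\eta n}{10M}+o(n/m).$$
Single swaps in the reserve votes make up each shortfall exactly. ∎

### 4.2 Sharp Thresholds

Call a model *easy for large electorates* if the conclusion of Theorem 3 holds. Call it *hard for large electorates* if both conclusions of Theorem 2 hold.

**Corollary 1.** Assume NP ≠ ZPP. For every constant $\eta\in(0,1)$, the following classification holds, where each condition is required for all large $m$.

| Model | Easy for large electorates | Hard for large electorates |
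|---|---|---|
| $\alpha$-IC | $1-\alpha\le(2-\eta)/m$ | $1-\alpha\ge(2+\eta)/m$ |
| Mallows | $1-\varphi\le(12-\eta)/m^2$ | $1-\varphi\ge(12+\eta)/m^2$ |
| Plackett–Luce | $\varrho\le(4-\eta)/m$ | $\varrho\ge(4+\eta)/m$ |

*Proof.* **$\alpha$-IC.** All margins are $\pm(1-\alpha)/2$, and $A=(1-\alpha)(m-1)/2$. In the hard range, Theorem 2 applies. In the easy range, the uniform component makes the model locally uniform, and (6) holds with $a=0$ and a smaller constant.

For the other two families we use two observations.

First, suppose that exchanging any two alternatives changes the probability of every ranking by a factor $1+o(1)$. Any two sequences of $k+1$ distinct alternatives are related by at most $k+1$ exchanges. Their average probability of being consecutive is $1/(m)_k$. So the second requirement of local uniformity holds.

Second, suppose that
$$\operatorname{mar}_\pi(x,y)=v_x-v_y+O(m^{-2}) \tag{8}$$
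for some numbers $v_x$. Summing (8) gives
$$m\operatorname{mar}_\pi(x,y)+\operatorname{lead}_\pi(y)=\operatorname{lead}_\pi(x)+O(1/m).$$
So (6) holds with $a=1$ whenever all leads are bounded by a constant less than one.

**Mallows.** Write $\varphi=e^{-\beta}$, and first let $\beta=O(m^{-2})$. The case $\beta=0$ is IC, so assume $\beta>0$. An exchange changes the number of disagreements with the central ranking by at most $2m$. Thus the first observation applies.

If $x$ is $j$ places above $y$ in the central ranking, then Mallows' formula [9] (see also [2]) gives
$$\Pr[x\succ y]=\frac{j+1}{1-\varphi^{j+1}}-\frac j{1-\varphi^j}=\frac12+\frac{\beta(2j+1)}{12}+O(\beta^3m^4).$$
This proves (8), with $v_x$ equal to $-\beta/6$ times the central position of $x$. The margins are $O(1/m)$, and $A=\beta m^2/12+o(1)$. Since $\beta\sim1-\varphi$, we obtain the easy range, and hardness at $1-\varphi=(12+\eta)/m^2$.

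The first central alternative has position $j$ with probability proportional to $\varphi^{j-1}$. Its lead therefore increases as $\varphi$ decreases, which gives the rest of the hard range.

**Plackett–Luce.** With weights $w_x$, we have $\Pr[x\succ y]=w_x/(w_x+w_y)$. The largest possible lead is attained by one weight $1+\varrho$ and all other weights $1$. It equals $(m-1)\varrho/(4+2\varrho)$, which increases with $\varrho$. This gives the hard range, and bounds all leads by a constant less than one in the easy range.

For $\varrho=O(1/m)$, the margins are $O(1/m)$ and (8) holds with $v_x=w_x/4$. The probability of a ranking is the product of all weights divided by the product of its suffix weight sums. An exchange changes the sum of a suffix of length $j$ by a factor $1+O(\varrho/j)$. The total factor is $e^{O(\varrho\log m)}=1+o(1)$, so Theorem 3 applies. ∎

## 5 Conclusion

Semi-random hardness of the Dodgson score does not require a long stable list of top alternatives. In a neutral, samplable model, weak concentration suffices for the decision problem of Xia and Zheng, and a lead slightly above one suffices for computing the score. For large electorates, a lead of one is the threshold in three standard families. This is a step toward the dichotomy asked for in [14].

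A dichotomy for all neutral models remains open. Our sharp thresholds also concern the computation task and the decision task with failure probability $1/n$. We have not determined the exact boundary for the decision task with failure probability $1/m$. It would be interesting to know whether the packing construction extends to the Young rule.

## Appendix A. Proof of Lemma 1

**Construction.** Regard each $V_j$ as a subspace of $V$, and let $\Gamma=\bigcup_jV_j$. The subspaces share their zero vector, and $J=|\Gamma|=O(t^2)$. Define two disjoint families of three-element multisets over $\Gamma$.

- $E_0$ consists of the triples that lie in a single $V_j$ and sum to zero.
- $E_1$ consists of the triples of nonzero vectors, one from each of $V_{j_1},V_{j_2},V_{j_3}$, where $\{j_1,j_2,j_3\}\in\mathcal S$.

Put $\epsilon_e=0$ for $e\in E_0$ and $\epsilon_e=1$ for $e\in E_1$.

If $g$ is the $i$-th element of $\Gamma$, let
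$$a_g=(t+2)(i+4J^2i^2+16J^4i^3).$$
A sum of three such numbers determines the first three power sums of the indices. By Newton's identities, it determines their multiset. Thus different triples have sums at least $t+2$ apart.

Let $\omega=3\max_ga_g+t+2$. Let $H$ be the least power of $4$ with $H\ge2^{16}\omega$, and put $Q=48H$. Each item has size $12H$ plus an *offset*. There are five copies of each of the following types.

- **Rulers.** There is one type for each offset that is an integer in $[-\omega,\omega]$, or a power $(-2)^i$ with $i\ge0$ and $2^i\le4H$.
- **Keys.** There is one type for each $g\in\Gamma$, with offset $(H-1)/3+a_g$.
- **Locks.** There is one type for each $e\in E_0\cup E_1$, with offset $\epsilon_e-(H-1)-\sum_{g\in e}a_g$.

All offsets lie in $[-2H,4H]$, so all sizes lie in $[10H,16H]=[5Q/24,Q/3]$. Both $Q$ and $|R|$ are polynomial in $t$.

A key of type $g$ has $\kappa=1$ and $\operatorname{lab}=g$. Other items have $\kappa=0$ and $\operatorname{lab}=0$. Extend these maps linearly to $\mathbb Z^R$. The difference of two rulers with offsets $1$ and $0$ has image $(1,0,0)$ under $\Phi$. Together with the images of the keys, this generates the whole group. So $\Phi$ is surjective.

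**Properties (a) and (b).** The three keys of a triple $e$ and its lock have total size $Q+\epsilon_e$. This proves (b).

We show that every other set $T$ with $|\sigma(T)-Q|\le t$ contains no key. This proves (a) and the first statement of (c).

The size bounds force $|T|\in\{3,4\}$. If $|T|=3$, its offsets sum to at least $12H-t$. Every offset other than $4H$ is at most $H$, so $T$ consists of three rulers.

Now let $|T|=4$, so that its offsets sum to a number of absolute value at most $t$. Suppose that $T$ has $j\in\{1,2,4\}$ keys. After division by $H$, each key offset is within $\omega/H$ of $1/3$. Each other offset is within $\omega/H$ of zero or of a number $\pm2^i$ with $i\in\mathbb Z$. Hence
$$|j/3+x_1+x_2+x_3|\le5\cdot2^{-16},$$
where each $x_r$ is zero or a signed power of two.

Let $\|\cdot\|$ denote distance to the nearest integer. We have $\|2^ij/3\|=1/3$ for every $i\ge0$, while $\sum_{i\ge0}\|2^ix_r\|\le1$ for each $r$. Summing the triangle inequality over $i=0,\dots,11$ gives $4\le3+5/16$, a contradiction.

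So if $T$ has a key, it has exactly three. The fourth offset is then within $\omega$ of $-H$. No ruler has such an offset, since the nearest negative powers of $-2$ are $-2H$ and $-H/2$. The fourth item is therefore the lock of some triple $e$. The sum of $a_g$ over the three keys is within $t+1$ of $\sum_{g\in e}a_g$. So the keys form the triple $e$.

**Property (c).** Identify each item with its unit vector. Write $u\equiv u'$ if $u-u'$ is a signed sum of indicators of tight sets. The number of summands is the *length* of the congruence.

Let $[w]$ denote a ruler with offset $w$. The following patterns are tight:

1. $[w],[-w],[0],[0]$, for $|w|\le\omega$;
2. $[w],[1],[-w-1],[0]$, for $0\le w<\omega$;
3. $[w],[w],[-2w],[0]$, for $w=(-2)^i$ with $|w|\le2H$;
4. a lock with offset $w$, together with $[H],[-H-w],[0]$;
5. $[4H],[4H],[4H]$;
6. the three keys and the lock of a triple in $E_0$.

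Every type occurs in one of these patterns, because $\{g,g,g\}\in E_0$. There are five copies of each type, so any two copies are exchanged by some pair of tight sets. They are therefore congruent with length two, and we need not distinguish them.

Put $\iota=[1]-[0]$. Pattern 1 with $w=0$ gives $4[0]\equiv0$. Patterns 1 and 2 then give, by induction,
$$[w]-[0]\equiv w\iota\qquad(|w|\le\omega).$$
Pattern 3 extends this to all rulers. Pattern 4 gives $x-[0]\equiv w\iota$ for every lock $x$ with offset $w$.

These congruences have length $O(Q)$. Each unit step adds a constant to the length. Each doubling step doubles the length and adds a constant.

Pattern 5 now gives $3[0]+12H\iota\equiv0$. Together with $4[0]\equiv0$, this yields $[0]\equiv12H\iota$. Thus, with length $O(Q)$,
$$Q\iota\equiv0,\qquad x\equiv\sigma_x\iota\quad\text{for every ruler or lock }x. \tag{9}$$

For a key $x$ of type $g$, put $\psi(g)=x-\sigma_x\iota$ and $\chi(g)=\psi(g)-\psi(0)$. Pattern 6 and (9) give
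$$\psi(g_1)+\psi(g_2)+\psi(g_3)\equiv0\qquad\text{for }\{g_1,g_2,g_3\}\in E_0.$$
Apply this to $\{0,0,0\}$, to $\{g,g',-g-g'\}$ and to $\{g+g',-g-g',0\}$. Again with length $O(Q)$, we obtain
$$3\psi(0)\equiv0,\qquad \chi(g)+\chi(g')\equiv\chi(g+g')\quad(g,g'\in V_j). \tag{10}$$

Let $u\in\mathbb Z^R$, and let $\hat\kappa(u)$ be the integer sum of its key coordinates. Using (9) and (10) a total of $O(\|u\|_1)$ times gives
$$u\equiv(\sigma\cdot u)\,\iota+\hat\kappa(u)\,\psi(0)+\sum_{j\in\Omega}\chi\bigl(\operatorname{lab}(u)_j\bigr).$$
If $\Phi(u)=0$, the last sum is zero, $Q$ divides $\sigma\cdot u$, and $3$ divides $\hat\kappa(u)$. Another $O(\|u\|_1)$ uses of (9) and (10) give $u\equiv0$.

The total length is at most $c_0Q\|u\|_1$, for an absolute integer constant $c_0\ge1$. Taking $K=c_0Q+|R|+3$ completes the proof. ∎
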